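\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}

\begin{document}
\title{Uniform Finite Length and Sharp Iteration Bounds in\\ Nonconvex Wiretap Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the multiplicative iteration of Salek and Hayashi for optimizing a stochastic wiretap encoder. In the nonconvex case, its iterates were known to converge for classical channels with strictly positive transition matrices. We prove convergence for every finite classical channel pair and every finite-dimensional classical--quantum wiretap channel. Moreover, the length of the trajectory in square-root coordinates is bounded in terms of the number $n$ of optimization variables and the total output size $m$ alone. For classical channels the bound is $n^{O(n^2)}m^{n-2}$, and the exponent of $m$ is optimal. For fixed $n\ge3$ and small $\varepsilon$, the worst-case number of iterations needed to reach a step of length at most $\varepsilon$ has order exactly $m^{n-2}/\varepsilon$. The objective values always converge at rate $o(1/t)$. Classical iterates converge at a polynomial rate, whereas a three-input channel with noncommuting outputs has a trajectory that converges only at rate $1/\log t$.
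\end{abstract}

\section{Introduction}

\subsection{Formulation of the problem}
A classical--quantum (cq) wiretap channel sends each letter $x$ of a finite alphabet $\cX$ to a state $\tau_x^B$ for Bob and a state $\tau_x^E$ for Eve. A classical channel pair $W_Y,W_Z$ is the case of diagonal states. For a joint law $p$ of an auxiliary variable $U$ and the input $X$, put
\begin{equation}
 F(p)=I(U;E)_p-I(U;B)_p .
\end{equation}
With $|\cU|=|\cX|$, the maximum of $-F$ is the secrecy capacity in the classical case~\cite{CK} and the one-use private information in the cq case~\cite{Devetak}. The function $F$ is in general not convex.

Salek and Hayashi~\cite{SH} minimize $F$ over the laws with an allowed support $\cS\subseteq\cU\times\cX$ by entropic mirror descent with unit step size. Write $p^{(t)}$ for their iterates and set
\begin{equation}
 F_t=F(p^{(t)}),\quad
 d_t=\bigl\|\sqrt{p^{(t+1)}}-\sqrt{p^{(t)}}\bigr\|_2,\quad
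 n=|\cS|,\quad m=\dim\mathcal H_B+\dim\mathcal H_E .
\end{equation}
Thus $m=|\mathcal Y|+|\mathcal Z|$ for classical channels. We ask whether the iterates always converge, how far they can travel, and how quickly they settle.

\subsection{Related results and contribution}
For every channel, the values $F_t$ converge and $\sum_td_t^2<\infty$ \cite[Theorem~2.3 and Proposition~4.2]{SH}. The main convergence result \cite[Theorem~2.4]{SH} gives $\sum_td_t<\infty$ when the channels are classical and all transition probabilities are positive. It gives no bound on this sum and no rate.

Chen and So~\cite{ChenSo} and Chen, Fan, and So~\cite{CFS} prove convergence of nonconvex mirror-descent iterates by means of a scaled Kurdyka--\L ojasiewicz inequality, which they verify for subanalytic objectives. They require the smooth part of the objective to be continuously differentiable on the closed feasible set. When the output states are singular, $F$ can have an unbounded gradient and need not be subanalytic, so these results do not apply.

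We keep the iteration of~\cite{SH} unchanged and prove the following.
\begin{enumerate}
\item The iterates converge for all classical and cq channels, and $\sum_td_t\le L(n,m)$ uniformly over channels and initial laws. For classical channels $L(n,m)=n^{O(n^2)}m^{n-2}$ (Theorem~\ref{thm:main}). Hence a step of length at most $\varepsilon$ occurs within $O(1/\varepsilon)$ iterations, where the descent inequality of~\cite{SH} gives $O(1/\varepsilon^2)$.
\item For fixed $n\ge3$, the classical length bound $O(m^{n-2})$ and iteration bound $O(m^{n-2}/\varepsilon)$ are both attained, even by strictly positive channels (Theorem~\ref{thm:lower}).
\item The values converge at rate $o(1/t)$ for every channel. For classical channels the rate is $O(t^{-1-2\gamma})$ for some $\gamma>0$, and the iterates converge at rate $O(t^{-\gamma})$ (Theorem~\ref{thm:rates}). Both power laws can fail for noncommuting outputs (Theorem~\ref{thm:quantum}).
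\end{enumerate}

Several ideas are borrowed. Comparing a trajectory with a curve of least slopes, or talweg, goes back to Kurdyka~\cite{Kurdyka} and D'Acunto and Kurdyka~\cite{DK}; see also~\cite{BDLM}. The paper~\cite{DK} gives uniform length bounds for gradient flows in definable families, and explicit ones for polynomials and quasipolynomials. Josz~\cite{Josz} gives nonexplicit uniform bounds for Euclidean gradient descent with small steps. Our counting lemma uses Khovanskii's form of Rolle's theorem~\cite{Khovanskii}, which Bihan and Sottile~\cite{BS} applied to sums of logarithms of linear forms. The lower bound adapts Nesterov's Chebyshev--Rosenbrock valley~\cite{GO}.

The new ingredients are a channel-independent slope estimate that tolerates unbounded scores, a count of talweg points with the exact power of $m$, the realization of long valleys by channels with few outputs, and the quantum example.

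\subsection{Scope of the claims and conventions}
Our results concern convergence to a stationary law. That law need not be a local minimizer, by \cite[Example~2.5]{SH}. Sharpness refers to the dependence on $m$ and $\varepsilon$, in the worst case over supports of a fixed size $n$.

Logarithms are natural, and matrix logarithms are taken on supports. We assume $n\ge2$ and delete the rows of $\cU\times\cX$ that miss $\cS$. Then $|\cU|\le n$ and $|F|\le\log n$. The set of laws that are positive exactly on $\cS$ is denoted by $\Delta$, and every initial law belongs to $\Delta$. The vertices of its closure are $\mathbf e_i$, $i\in\cS$. A tangent vector $h$ has zero sum, and its Fisher norm is $\|h\|_p=(\sum_ih_i^2/p_i)^{1/2}$.

\section{The multiplicative iteration near the boundary}

\subsection{The score and the descent inequality}
For $R\in\{B,E\}$ let $A_u^R(p)=\sum_xp(u,x)\tau_x^R$ and $A^R(p)=\sum_uA_u^R(p)$. The supports of these matrices do not depend on $p\in\Delta$. For $i=(u,x)\in\cS$, the score of~\cite{SH} can be written as
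\begin{equation}\label{eq:score}
 \Omega_i[p]=\Lambda_i^E[p]-\Lambda_i^B[p],\qquad
 \Lambda_i^R[p]=\Tr\tau_x^R\bigl(\log A_u^R(p)-\log A^R(p)\bigr).
\end{equation}
One has $F(p)=\langle p,\Omega[p]\rangle$. This formula extends $F$ to a smooth function on the positive orthant that is homogeneous of degree one and has gradient $\Omega$. The iteration is $p^{(t+1)}=\cF[p^{(t)}]$, where
\begin{equation}\label{eq:update}
 \cF[p]_i=\frac{p_ie^{-\Omega_i[p]}}{Z(p)},\qquad Z(p)=\sum_jp_je^{-\Omega_j[p]} .
\end{equation}

\begin{proposition}[Salek and Hayashi~\cite{SH}]
For $p,r\in\Delta$ and $q=\cF[p]$,
\begin{gather}
 |F(r)-\langle r,\Omega[p]\rangle|\le D(r\|p),\label{eq:smooth}\\
 F(q)\le-\log Z(p)=F(p)-D(p\|q).\label{eq:descent}
\end{gather}
\end{proposition}

\begin{proof}
We recall their argument. The number $\langle r,\Lambda^R[r]-\Lambda^R[p]\rangle$ equals
\[
 D\Bigl(\bigoplus_uA_u^R(r)\Big\|\bigoplus_uA_u^R(p)\Bigr)-D\bigl(A^R(r)\|A^R(p)\bigr),
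\]
which lies in $[0,D(r\|p)]$ by data processing. This gives \eqref{eq:smooth}. Averaging $\log(p_i/q_i)=\Omega_i[p]+\log Z(p)$ under $p$ gives the equality in \eqref{eq:descent}. Averaging it under $q$ and using \eqref{eq:smooth} gives the inequality.
\end{proof}

Put $d(p)=\|\sqrt{\cF[p]}-\sqrt p\|_2$. Since $\|\sqrt p-\sqrt q\|_2^2\le D(p\|q)$, we obtain
\begin{equation}\label{eq:chain}
 d_t^2\le D(p^{(t)}\|p^{(t+1)})\le F_t-F_{t+1}.
\end{equation}

\begin{lemma}[Channel-independent score bounds]\label{lem:score}
For $p\in\Delta$, $i\in\cS$, and every tangent vector $h$,
\[
 |\Omega_i[p]|\le\log(1/p_i),\qquad |\dd\Omega_i(h)|\le p_i^{-1/2}\|h\|_p .
\]
\end{lemma}

\begin{proof}
We have $p_i\tau_x^R\le A_u^R\le A^R$. Operator monotonicity of the logarithm, applied after adding a vanishing multiple of the identity, gives
\[
 0\ge\Lambda_i^R\ge\log p_i+D(\tau_x^R\|A^R)\ge\log p_i .
\]
This proves the first bound.

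Let $H$ be the Hessian of $F$ at $p$. Expanding \eqref{eq:smooth} to second order gives $|H(h,h)|\le\|h\|_p^2$ for tangent $h$. Since $H$ is symmetric, $|H(h',h)|\le\|h'\|_p\|h\|_p$ for tangent $h,h'$. Homogeneity gives $H(p,\cdot)=0$, so $\dd\Omega_i(h)=H(\mathbf e_i-p,h)$. Finally, $\|\mathbf e_i-p\|_p^2=1/p_i-1$.
\end{proof}

\subsection{A slope controlled by one step}
The proof of \cite[Theorem~2.4]{SH} bounds the gradient of $F$ in the coordinates $\sqrt p$ by a constant times $d(p)$. This estimate is false for general channels. Let $U=X$ be binary, let Eve see $X$, and let Bob see nothing. At $p=(x,1-x)$ with $x\to0$, the step is asymptotic to $\sqrt x$, while the norm of that gradient is asymptotic to $2\sqrt x\log(1/x)$.

We therefore measure the slope in fourth-root coordinates. Define
\begin{equation}
 G_i(p)=p_i^{3/4}\bigl(\Omega_i[p]-F(p)\bigr),\qquad g(p)=\Bigl(\sum_iG_i(p)^4\Bigr)^{1/4}.
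\end{equation}
The fourth power makes $g^4$ a polynomial in $p$ and $\Omega$. On tangent vectors,
\begin{equation}\label{eq:dF}
 |\dd F|=4\Bigl|\sum_iG_i\,\dd(p_i^{1/4})\Bigr|\le4g\sum_i|\dd(p_i^{1/4})| .
\end{equation}
For $v$ in the interval $I=F(\Delta)$, the least slope at level $v$ is
\begin{equation}
 \mu(v)=\inf\{g(p):p\in\Delta,\ F(p)=v\}.
\end{equation}

\begin{lemma}[Slope along a step]\label{lem:step}
Let $p\in\Delta$ and $q=\cF[p]$. Then $D(p\|q)\le3n^2d(p)$, $g(p)\le10n^3d(p)$, and
\[
 \mu(v)\le10n^3d(p)\qquad\text{for all }v\in[F(q),F(p)].
\]
\end{lemma}

\begin{proof}
Write $d=d(p)$ and $a_i=\log(p_i/q_i)=\Omega_i[p]+\log Z(p)$. By \eqref{eq:descent}, $|\log Z(p)|\le\log n$, so $|a_i|\le\log(n/p_i)$. We use the inequalities $|1-e^{-a/2}|\ge|a|/(2+|a|)$ for real $a$ and $z^{1/4}\log(1/z)\le3/2$ for $0<z\le1$. They give
\[
 p_i^{3/4}|a_i|\le p_i^{1/4}(2+|a_i|)\,|\sqrt{p_i}-\sqrt{q_i}|\le(\tfrac72+\log n)\,d\le3nd .
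\]
Summing yields $D(p\|q)=\sum_ip_ia_i\le3n^2d$. Since $\Omega_i[p]-F(p)=a_i-D(p\|q)$, it follows that $|G_i(p)|\le(3n+3n^2)d$.

Next we bound the derivative of $G_i$ at an arbitrary $r\in\Delta$. We have
\[
 \dd G_i(h)=\tfrac34r_i^{-1/4}h_i(\Omega_i-F)+r_i^{3/4}\dd\Omega_i(h)-r_i^{3/4}\langle h,\Omega\rangle .
\]
Here $|h_i|\le r_i^{1/2}\|h\|_r$ and $\sum_jr_j\Omega_j^2\le\sum_jr_j\log^2r_j\le n$. Lemma~\ref{lem:score} and the Cauchy--Schwarz inequality therefore give
\[
 |\dd G_i(h)|\le\bigl(\tfrac32+\log n+1+\sqrt n\bigr)\|h\|_r\le3n\|h\|_r .
\]
The shorter great-circle arc from $\sqrt p$ to $\sqrt q$ defines a path in $\Delta$ of Fisher length at most $\pi d$. Along it, $|G_i|\le(3n+3n^2+3\pi n)d\le10n^2d$, and so $g\le10n^3d$. On this path $F$ takes every value between $F(q)$ and $F(p)$.
\end{proof}

\section{Convergence of the entire sequence for all channels}

Lemma~\ref{lem:step} reduces the length of a trajectory to the integral of $1/\mu$. We bound this integral by counting the solutions of a system of equations.

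\subsection{A counting lemma}
A solution of a square system is \emph{nondegenerate} if the Jacobian there is invertible. In the next lemma, the exponent of the large degree $M$ depends only on the number of $x$-variables.

\begin{lemma}[Rolle count with two degrees]\label{lem:count}
Let $V\subseteq\R^k$ be an open simplex, a point if $k=0$, and let $y=(y_1,\dots,y_r)$ be smooth on $V$. Suppose that $Q>0$ on $V$, and that $Q$ and all $Q\,\partial y_i/\partial x_j$ are polynomials of degree at most $M$, where $M\ge1$. Let $l,b\ge1$, and let $P_1,\dots,P_{k+l}$ be polynomials in $(x,z,y)\in\R^k\times\R^l\times\R^r$ of degree at most $bM$ in $x$ and at most $b$ in $(z,y)$. With $s=k+l+r$, the system $P(x,z,y(x))=0$ has at most
\[
 (4s)^{s^2}(2b)^sM^k
\]
nondegenerate solutions in $V\times\R^l$.
\end{lemma}

\begin{proof}
For fixed $k$ and $M$, let $N(l,r,b)$ be the supremum of the number of nondegenerate solutions. The bihomogeneous B\'ezout theorem~\cite{MS} gives
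\[
 N(l,0,b)\le\binom{k+l}{k}(bM)^kb^l\le(2b)^{k+l}M^k .
\]
It therefore suffices to prove, for $r\ge1$, that
\begin{equation}\label{eq:recursion}
 N(l,r,b)\le2N(l+1,r-1,2sb).
\end{equation}

Introduce a new variable $w$ and put
\[
 \Phi(x,z,w)=P(x,z,y_1(x),\dots,y_{r-1}(x),w),\qquad h(x,z,w)=w-y_r(x).
\]
Any $J$ nondegenerate solutions give $J$ nondegenerate zeros of $(\Phi,h)$. By Sard's theorem and the inverse function theorem, there is a regular value $a$ of $\Phi$ for which $(\Phi,h)=(a,0)$ still has $J$ nondegenerate solutions. Mark these points on the smooth curve $\Gamma=\Phi^{-1}(a)$, which is closed in $V\times\R^{l+1}$. Define
\[
 \mathcal J=Q^{k+l+1}\det\dd(\Phi,h),\qquad
 \varrho=\|z\|_2^2+w^2+\sum_{j=0}^k1/\beta_j(x),
\]
where the $\beta_j$ are the barycentric coordinates of $V$. By cofactor expansion, $\mathcal J$ is the derivative of $h$ along a nowhere vanishing tangent field of $\Gamma$. The function $\varrho$ has compact sublevel sets.

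From each marked point, follow $\Gamma$ in the direction of this field until a marked point is reached, if one ever is. This gives $J$ disjoint open arcs. If an arc ends at a marked point, then $h$ vanishes at both ends but not identically. Thus $\mathcal J$ takes both signs on the arc, and hence all values near zero. Otherwise the arc leaves every compact set, and $\varrho$ takes all large values on it.

Choose a small regular value $\delta$ of $\mathcal J|_\Gamma$ and a large regular value $\varrho_0$ of $\varrho|_\Gamma$. Then the two systems
\[
 \{\Phi=a,\ \mathcal J=\delta\}\qquad\text{and}\qquad
 \Bigl\{\Phi=a,\ (\varrho-\varrho_0)\prod_j\beta_j=0\Bigr\}
\]
together have at least $J$ nondegenerate solutions. Each entry of $Q\,\dd(\Phi,h)$ is a polynomial of degree at most $(b+1)M$ in $x$ and at most $b$ in $(z,w,y_1,\dots,y_{r-1})$. The function $y_r$ no longer appears. Since $k+l+1\le s$, both systems have the required form with parameters $(l+1,r-1,2sb)$. This proves \eqref{eq:recursion}.
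\end{proof}

For quantum outputs we use instead the following theorem of Khovanskii~\cite{Khovanskii}; see \cite[Section~3]{GV}. Consider finitely many polynomial equations of degree at most $b$ in $z_1,\dots,z_k,e^{z_1},\dots,e^{z_r}$, where $r\le k$. The number of connected components of their solution set in $\R^k$ is at most
\begin{equation}\label{eq:khovanskii}
 2^{r^2}(2kb)^{O(k)} .
\end{equation}

\subsection{Integrability of the inverse slope}

\begin{proposition}[Least-slope integral]\label{prop:integral}
There is an absolute constant $c$ such that
\[
 \int_I\frac{\dd v}{\mu(v)}\le4nN,
\]
where $N=n^{cn^2}m^{n-2}$ for classical channels and $N=m^{cn^2m^2}$ for cq channels.
\end{proposition}

\begin{proof}
\emph{A curve of nearly least slopes.} Use $p'=(p_1,\dots,p_{n-1})$ as coordinates on $\Delta$, with Euclidean gradient $\nabla$. For $\epsilon>0$ set
\[
 \Psi=g^4+\epsilon\sum_i1/p_i,\qquad
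 \Theta(p,\lambda)=\nabla\Psi(p)-\lambda\nabla F(p),\qquad
 \mu_\epsilon(v)=\inf_{F(p)=v}\bigl(\Psi(p)+2\epsilon\bigr)^{1/4}.
\]
The functions $\mu_\epsilon$ are positive and decrease to $\mu$ as $\epsilon\downarrow0$. They are Borel because their strict sublevel sets are $\sigma$-compact. Choose a regular value $a\in\R^{n-1}$ of $\Theta$ with $\|a\|_2\le\epsilon$. Then $\Gamma=\Theta^{-1}(a)$ is a smooth curve in $\Delta\times\R$.

Almost every $v\in I$ is a regular value of $F$. For such $v$, the barrier $\sum_i1/p_i$ forces $\Psi(p)-\langle a,p'\rangle$ to attain its minimum on $\{F=v\}$, say at $p_v$. The Lagrange multiplier rule gives a point $(p_v,\lambda)\in\Gamma$, and $|\langle a,p'\rangle|\le\epsilon$ gives $g(p_v)\le\mu_\epsilon(v)$.

Let $\Gamma'$ be the part of $\Gamma$ on which $g\le\mu_\epsilon(F)$. The one-dimensional area formula and \eqref{eq:dF} imply
\begin{equation}\label{eq:area}
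 \int_I\frac{\dd v}{\mu_\epsilon(v)}
 \le\int_{\Gamma'}\frac{|\dd F|}{\mu_\epsilon(F)}
 \le4\sum_i\int_\Gamma|\dd(p_i^{1/4})|
 =4\sum_i\int_0^1\#\bigl(\Gamma\cap\{p_i=\alpha^4\}\bigr)\,\dd\alpha .
\end{equation}
For almost every $\alpha$, the number $\alpha^4$ is a regular value of $p_i|_\Gamma$. The points being counted are then nondegenerate solutions of
\begin{equation}\label{eq:system}
 \Theta(p,\lambda)=a,\qquad p_i=\alpha^4 .
\end{equation}
We show that there are at most $N$ of them. The proposition then follows from \eqref{eq:area} by monotone convergence.

\emph{Classical outputs.} Each $\Omega_j$ is a linear combination, with constant coefficients, of logarithms of the nonzero linear forms among $p_{UY}(u,y)$, $p_Y(y)$, $p_{UZ}(u,z)$, and $p_Z(z)$. There are at most $(n+1)m$ such forms. Let $Q$ be their product times $\prod_jp_j^2$. Then $Q>0$ on $\Delta$, and $Q$ and the entries of $Q\nabla\Omega_j$ are polynomials of degree at most $M=3nm$.

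Now
\[
 g^4=\sum_jp_j^3\bigl(\Omega_j-\langle p,\Omega\rangle\bigr)^4,\qquad
 \nabla F=(\Omega_j-\Omega_n)_{j<n}.
\]
Hence the entries of $Q(\Theta-a)$ are polynomials of degree at most $M+7$ in $p$ and at most $4$ in $(\lambda,\Omega)$. Apply Lemma~\ref{lem:count} on the slice $\{p_i=\alpha^4\}$ with $k=n-2$, $z=\lambda$, $y=\Omega$, and $b=8$. Here $s=2n-1$, so the count is at most $n^{cn^2}m^{n-2}$.

\emph{Quantum outputs.} For each matrix $A(p)$ among $A_u^R(p)$ and $A^R(p)$, restricted to its support, introduce an unknown complex matrix $V$ and real unknowns $\ell_j,K_{jk},w_{jk}$. Impose
\begin{gather*}
 V^\dagger V=\mathbf 1,\qquad A(p)=V\diag(e^{\ell_j})V^\dagger,\\
 (e^{\ell_j}-e^{\ell_k})K_{jk}=\ell_j-\ell_k,\qquad
 e^{\ell_j}K_{jk}-1=(e^{\ell_j}-e^{\ell_k})w_{jk}.
\end{gather*}
These equations are solvable for every $p\in\Delta$. They force $K$ to be the matrix of divided differences of the logarithm, including at repeated eigenvalues. Thus $\log A=V\diag(\ell_j)V^\dagger$. By the Daleckii--Krein formula \cite[Section~V.3]{Bhatia}, the derivative of $\log A$ in a direction $H$ is $V(K\circ(V^\dagger HV))V^\dagger$, where $\circ$ is the entrywise product. Introduce also $t_j,\pi_j$ with $p_j=e^{t_j}$ and $p_j\pi_j=1$, and impose $\sum_jp_j=1$.

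Together with \eqref{eq:system}, this is a polynomial system of absolutely bounded degree in $O(nm^2)$ real unknowns and $O(nm)$ of their exponentials. Its solution set projects onto that of \eqref{eq:system}. A connected component that meets the fiber over an isolated solution lies entirely in that fiber. By \eqref{eq:khovanskii}, there are therefore at most $m^{cn^2m^2}$ isolated solutions of \eqref{eq:system}.
\end{proof}

\subsection{The uniform length bound}

\begin{theorem}[Uniform finite length]\label{thm:main}
There is an absolute constant $C$ such that, for every channel, every support $\cS$, and every initial law in $\Delta$,
\begin{equation}\label{eq:main}
 \sum_{t=0}^\infty d_t\le\sum_{t=0}^\infty\sqrt{F_t-F_{t+1}}\le L(n,m):=
 \begin{cases}
 n^{Cn^2}m^{n-2}&\text{for classical channels},\\
 m^{Cn^2m^2}&\text{for cq channels}.
 \end{cases}
\end{equation}
In particular, $D(p^{(t)}\|p^{(t+1)})\le\varepsilon^2$ and $d_t\le\varepsilon$ for all but at most $L(n,m)/\varepsilon$ indices $t$.

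The iterates converge to a law $p^*$, and $\Omega_i[p^{(t)}]\to F(p^*)$ whenever $p_i^*>0$. For every $i\in\cS$ and $T\ge1$,
\begin{equation}\label{eq:kkt}
 \frac1T\sum_{t<T}\Omega_i[p^{(t)}]\ge F(p^*)-\frac1T\log\frac1{p_i^{(0)}} .
\end{equation}
\end{theorem}

\begin{proof}
If $d_t>0$, then Lemma~\ref{lem:step} and \eqref{eq:chain} give
\[
 \int_{F_{t+1}}^{F_t}\frac{\dd v}{\mu(v)}\ge\frac{F_t-F_{t+1}}{10n^3d_t}\ge\frac{\sqrt{F_t-F_{t+1}}}{10n^3}.
\]
If $d_t=0$, then $F_t=F_{t+1}$. The intervals of integration have disjoint interiors, so Proposition~\ref{prop:integral} bounds the second sum in \eqref{eq:main} by $40n^4N$. With \eqref{eq:chain}, this proves \eqref{eq:main}, the bound on the number of large steps, and convergence.

Lemma~\ref{lem:step} also gives $g(p^{(t)})\to0$, which proves the claim at occupied coordinates. Finally, $-\log Z(p^{(t)})\ge F(p^*)$ by \eqref{eq:descent}, and so
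\[
 \log\frac1{p_i^{(0)}}\ge\log\frac{p_i^{(T)}}{p_i^{(0)}}\ge\sum_{t<T}\bigl(F(p^*)-\Omega_i[p^{(t)}]\bigr).\qedhere
\]
\end{proof}

Inequality \eqref{eq:kkt} gives $\Omega_i[p^*]\ge F(p^*)$ at every coordinate whose score extends continuously to $p^*$. For strictly positive classical channels this includes every coordinate of a surviving row. Theorem~\ref{thm:main} therefore contains all the conclusions of \cite[Theorem~2.4]{SH}.

\subsection{Asymptotic rates}
We use two facts about definable functions, with real parameters allowed. First, the real field with the exponential function is o-minimal~\cite{Wilkie}. Its definable subsets of $\R$ are finite unions of points and intervals, and its definable functions of one variable are continuous and monotone on each of finitely many pieces~\cite{vdD}. Second, suppose that a function is definable in the real field with all power functions $z\mapsto z^a$, $a\in\R$. As $w\downarrow0$, it is either eventually zero or asymptotic to $cw^\theta$ for some $c\ne0$ and $\theta\in\R$~\cite{Miller1,Miller2}.

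\begin{theorem}[Rates without convexity]\label{thm:rates}
For every cq channel and every initial law in $\Delta$,
\[
 F_t-F(p^*)=o(1/t).
\]
For every classical channel pair there is $\gamma>0$, depending only on the pair and on $\cS$, such that every trajectory satisfies
\[
 F_t-F(p^*)=O(t^{-1-2\gamma}),\qquad
 \bigl\|\sqrt{p^{(t)}}-\sqrt{p^*}\bigr\|_2=O(t^{-\gamma}).
\]
The implied constants may depend on the channel and the initial law.
\end{theorem}

\begin{proof}
Put $v=F(p^*)$ and $e_t=F_t-v$. If some $e_t$ vanishes, the sequence is eventually constant by \eqref{eq:chain}. Assume that all $e_t$ are positive.

Spectral decomposition shows that $F$, $g$, and hence $\mu$ are definable with the exponential function. The zero set of $\mu$ is null by Proposition~\ref{prop:integral}, so it is finite. Hence there is a finite set $\mathcal C$, containing the endpoints of $I$, such that $\mu$ is positive, continuous, and monotone on each component of $I\setminus\mathcal C$. Since $\mu(F_t)\to0$, we have $v\in\mathcal C$.

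If $\mu$ is nondecreasing just above $v$, then $w/\mu(v+w)\le\int_v^{v+w}\mu^{-1}\to0$ as $w\downarrow0$. If it is nonincreasing there, it is bounded away from zero near $v$. In both cases $\mu(v+w)/w\to\infty$, and Lemma~\ref{lem:step} yields
\begin{equation}\label{eq:superlinear}
 \frac{d(p)}{F(p)-v}\longrightarrow\infty\qquad\text{uniformly as }F(p)\downarrow v .
\end{equation}
Therefore $1/e_{t+1}-1/e_t\ge d_t^2/e_t^2\to\infty$, which gives $e_t=o(1/t)$.

For classical channels, each $e^{-\Omega_i}$ is a product of real powers of linear forms. Thus $Z$ and $d$ are definable with power functions alone, although $F$ need not be. Set
\[
 \zeta(p)=1-e^vZ(p),\qquad \nu(w)=\inf\{d(p):p\in\Delta,\ \zeta(p)=w\}.
\]
By \eqref{eq:descent}, $e_{t+1}/2\le\zeta(p^{(t)})\le e_t$ for large $t$. In particular, $\zeta$ takes all small positive values. If $\zeta(p)=w>0$, then \eqref{eq:descent} and Lemma~\ref{lem:step} give
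\[
 w\le F(p)-v\le-\log(1-w)+3n^2d(p).
\]
A sequence of such points with $w\to0$ and $d(p)=O(w)$ would contradict \eqref{eq:superlinear}. Hence $\nu(w)/w\to\infty$. Since $\nu$ is asymptotic to a power, there is $\theta\in(1/2,1)$ with $\nu(w)\ge w^\theta$ for all small $w$. As $\mathcal C$ is finite, one $\theta$ serves for every trajectory. Thus, for large $t$,
\[
 e_t-e_{t+1}\ge d_t^2\ge\tfrac14e_{t+1}^{2\theta}.
\]

We solve this recursion in the standard way~\cite{AB}. Put $\beta=2\theta-1\in(0,1)$. If $e_{t+1}\ge e_t/2$, then $e_{t+1}^{-\beta}-e_t^{-\beta}\ge\beta e_t^{-2\theta}(e_t-e_{t+1})\ge\beta/16$. Otherwise this difference is at least $(2^\beta-1)e_0^{-\beta}$. So $e_t=O(t^{-1-2\gamma})$, where $1+2\gamma=1/\beta$. Finally, \eqref{eq:chain} and the Cauchy--Schwarz inequality on dyadic blocks give
\begin{equation}\label{eq:dyadic}
 \sum_{t\ge T}d_t\le\sum_{j\ge0}\bigl(2^jT\,e_{2^jT}\bigr)^{1/2},
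\end{equation}
and the right side is $O(T^{-\gamma})$.
\end{proof}

For a less-noisy classical pair with $U=X$, the limit attains capacity \cite[Theorem~2.6]{SH}. The capacity gap is then $O(t^{-1-2\gamma})$. This improves the exponent in the $O(1/t)$ bound proved there, though without an explicit constant.

\section{Sharpness for classical channels}

In this section $\cX=\{1,\dots,n\}$ with $n\ge3$. The support is the diagonal $U=X$, so $p$ is an input law.

\subsection{Realizing polynomials with few outputs}

\begin{lemma}[Channel realization]\label{lem:realize}
Let $P(p)=\sum_{i=1}^{n-2}P_i(p_i,p_{i+1})$ vanish at every vertex, where $P_i$ is a polynomial of degree at most $a$ in $p_i$ and at most $2$ in $p_{i+1}$. Then there are smooth functions $\widetilde P$, arbitrarily close to $P$ in $C^2(\overline\Delta)$, with the following property. For all small $\eta>0$, some strictly positive channel pair with at most $3(n-2)(a+1)+2$ outputs in total has
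\[
 F=\eta\widetilde P+O(\eta^2)\qquad\text{in }C^2(\overline\Delta).
\]
\end{lemma}

\begin{proof}
Put $\phi(z)=z\log z$ and $(\Pi f)(p)=f(p)-\sum_xp_xf(\mathbf e_x)$. The operator $\Pi$ annihilates affine functions and fixes $P$. An output letter whose probability is the affine function $\ell(p)$ contributes $-\Pi\phi(\ell)$ to the mutual information.

Take affine functions $\ell_j>0$ on $\overline\Delta$ and real numbers $c_j\ne0$. For each $j$ create a letter of probability $\eta|c_j|\ell_j$, for Bob if $c_j>0$ and for Eve if $c_j<0$. Give each receiver one more letter carrying the remaining probability. That probability is $1-\eta\ell$ with $\ell$ affine, so its contribution is $O(\eta^2)$. Hence $F=\eta\widetilde P+O(\eta^2)$ with $\widetilde P=\sum_jc_j\Pi\phi(\ell_j)$.

For $j+l\ge1$, the derivative $\partial_\alpha^j\partial_\beta^l\phi(1+\alpha p_i+\beta p_{i+1})$ at $\alpha=\beta=0$ is a nonzero multiple of $p_i^jp_{i+1}^l$. When $j\le a$ and $l\le2$, it is the $C^2$ limit, as $h\downarrow0$, of forward difference quotients on the single grid $\{0,h,\dots,ah\}\times\{0,h,2h\}$. Thus $3(a+1)$ affine functions for each $i$ suffice to approximate $\Pi P_i$.
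\end{proof}

\subsection{A long trajectory}

\begin{theorem}[Matching lower bound]\label{thm:lower}
For each $n\ge3$ there is $c_n>0$ with the following property. Let $m\ge15n$, and let $\varepsilon>0$ be sufficiently small in terms of $n$ and $m$. Then there are a strictly positive classical pair with $n$ inputs and $|\mathcal Y|+|\mathcal Z|\le m$, and an initial law positive on the diagonal, such that
\[
 d_t>\varepsilon\qquad\text{for all }0\le t<c_nm^{n-2}/\varepsilon .
\]
In particular, $\sum_td_t\ge c_nm^{n-2}$.
\end{theorem}

\begin{proof}
Let $k=\lfloor m/(15n)\rfloor$ and $N=k^{n-2}$, and let $T_j$ be the Chebyshev polynomial of degree $j$. Use the coordinates $x_i=10np_i-3$ for $i<n$. The cube $[-2,2]^{n-1}$ lies in $\Delta$. On it, the Fisher and Euclidean metrics are equivalent, with constants depending only on $n$. For a large parameter $K$ define
\[
 w_i=p_i(1-p_i),\qquad r_i=x_{i+1}-T_k(x_i),\qquad
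 \cE=\sum_{i=1}^{n-2}w_ir_i^2,\qquad P=w_1+K\cE .
\]
Lemma~\ref{lem:realize} applies to $P$ with $a=2k+2$ and uses at most $15nk\le m$ outputs.

\emph{The flow follows a valley.} Let $\grad$ denote the Fisher gradient. The functions $(x_1,r_1,\dots,r_{n-2})$ are also coordinates. On the valley $\mathcal V=\{r=0,\ |x_1|\le1/2\}$ we have $x_{i+1}=T_{k^i}(x_1)\in[-1,1]$. Near $\mathcal V$, the field $\sum_ir_i\partial/\partial r_i$ has norm $O(\sqrt{\cE})$ and sends $\cE$ to $2\cE+O(\cE^{3/2})$. So $\|\grad\cE\|_p^2\ge c_0\cE$ on a neighborhood of $\mathcal V$ inside the cube. Neither this neighborhood nor $c_0>0$ depends on $K$.

Run $\dot p=-\grad P$ from the point of $\mathcal V$ with $x_1=1/2$ until $x_1$ first equals $-1/2$. Since $P$ decreases and $w_1$ is increasing in $x_1$ on the cube, $x_1$ cannot exceed $1/2$. Moreover,
\[
 \dot\cE\le\|\grad\cE\|_p\bigl(\|\grad w_1\|_p-K\|\grad\cE\|_p\bigr).
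\]
For large $K$, the flow therefore stays in the neighborhood and satisfies $\cE=O(K^{-2})$.

\emph{Speed and duration.} Let $\xi=\partial/\partial x_1$ in the coordinates $(x_1,r)$. Along the flow, for large $K$,
\[
 \xi P=\frac{1-2p_1}{10n}+K\sum_i(\xi w_i)r_i^2\ge\frac1{15n}-O(1/K)\ge\frac1{20n}.
\]
On $\mathcal V$, the $x$-components of $\xi$ are $T_{k^i}'(x_1)$ for $0\le i\le n-2$. They are at most $2N$ in absolute value because $|x_1|\le1/2$. Hence, for large $K$, the speed $\|\grad P\|_p$ is at least $b_n/N$, where $b_n>0$ depends only on $n$. Since $P\ge0$, the flow reaches $x_1=-1/2$ at a finite time $\mathsf T$.

The polynomial $T_N$ alternates between $1$ and $-1$ at no fewer than $\lfloor N/3\rfloor$ points of $[-1/2,1/2]$, and $x_{n-1}=T_N(x_1)+O(1/K)$ along the flow. So the total variations of $x_1$ and $x_{n-1}$ sum to at least $\max\{1,\lfloor N/3\rfloor\}\ge N/5$. After decreasing $b_n$, the Fisher length of the flow is at least $b_nN$. On the other hand, the integral of the squared speed equals the decrease of $P$, which is at most $1$. The Cauchy--Schwarz inequality gives $\mathsf T\ge b_n^2N^2$.

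\emph{Discretization.} Fix such a $K$. Choose $\widetilde P$ in Lemma~\ref{lem:realize} so close to $P$ that its flow from the same point stays in the interior of the cube and has speed at least $b_n/(2N)$ on $[0,\mathsf T]$. For the corresponding channels, $\Omega_i-F=\dd F(\mathbf e_i-p)=O(\eta)$. Expanding \eqref{eq:update} gives, uniformly on the cube,
\[
 \cF[p]=p-\eta\grad\widetilde P(p)+O(\eta^2),\qquad
 d(p)=\tfrac\eta2\|\grad\widetilde P\|_p+O(\eta^2).
\]
By the error estimate for Euler's method, $p^{(t)}$ is within $O(\eta)$ of the flow at time $\eta t$ for all $t\le\mathsf T/\eta$. For small $\eta$, all these steps satisfy $d_t>b_n\eta/(5N)$. Take $\eta=5N\varepsilon/b_n$. Then $\mathsf T/\eta\ge b_n^3N/(5\varepsilon)$, and $N\ge(m/(30n))^{n-2}$.
\end{proof}

For strictly positive channels, the update is continuous at every joint law whose rows all have positive mass. The finitely many strict inequalities in Theorem~\ref{thm:lower} therefore also hold for an open set of initial laws with full support $\cX\times\cX$.

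\section{A noncommuting channel with logarithmic convergence}

The power laws in Theorem~\ref{thm:rates} rely on the logarithms in a classical score having constant coefficients. For quantum outputs these coefficients vary with the eigenvectors, and the conclusion can fail.

Let $\psi_c$ be the projection onto $\sqrt{1-c}\,|0\rangle+\sqrt c\,|1\rangle$, and let $\bar\psi_c=\diag(1-c,c)$. Take $\cX=\{0,1,2\}$, give each receiver the space $\mathbb C^2\oplus\mathbb C^2$, and set
\begin{equation}\label{eq:example}
\begin{gathered}
 \tau_0^B=\tfrac12(\psi_{3/4}\oplus\bar\psi_{1/4}),\qquad
 \tau_0^E=\tfrac12(\bar\psi_{3/4}\oplus\psi_{1/4}),\\
 \tau_1^B=\tau_1^E=\psi_0\oplus0,\qquad
 \tau_2^B=\tau_2^E=0\oplus\psi_0 .
\end{gathered}
\end{equation}

\begin{theorem}[No power law for quantum outputs]\label{thm:quantum}
For the channel \eqref{eq:example} with $U=X$, there is a positive initial input law whose iterates converge to $p^*=(0,\frac12,\frac12)$ with
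\[
 \|p^{(t)}-p^*\|_1=\Theta(1/\log t).
\]
For this trajectory, $F_t-F(p^*)$ is not $O(t^{-1-\gamma})$ for any $\gamma>0$.
\end{theorem}

\begin{proof}
\emph{The objective near $p^*$.} Write $p=(x,p_1,p_2)$ and $S(A)=-\Tr A\log A$, and let
\[
 j_c(z)=S(\psi_0+z\psi_c)-S(\psi_0+z\bar\psi_c).
\]
Each input produces states of equal entropy at the two receivers. Hence
\begin{equation}\label{eq:exact}
 F=p_2\,j_{1/4}\Bigl(\frac x{2p_2}\Bigr)-p_1\,j_{3/4}\Bigl(\frac x{2p_1}\Bigr).
\end{equation}
This expression is homogeneous of degree one, so its partial derivatives are the scores.

The eigenvalues of $\psi_0+z\psi_c$ are $1+(1-c)z+\delta$ and $cz-\delta$, where $\delta=c(1-c)z^2+O(z^3)$ is analytic near zero. Those of $\psi_0+z\bar\psi_c$ are obtained by putting $\delta=0$. Writing $\log(cz-\delta)=\log(cz)+\log(1-\delta/(cz))$ gives
\[
 j_c(z)=c(1-c)z^2\log(cz)+z^3\bigl(\alpha_c(z)\log z+\beta_c(z)\bigr),
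\]
with $\alpha_c,\beta_c$ analytic near zero. With $\kappa=3/64$ and $\xi=\log(1/x)$, equation \eqref{eq:exact} becomes
\begin{equation}\label{eq:expansion}
 F=\kappa x^2\Bigl(\frac1{p_2}\log\frac x{8p_2}-\frac1{p_1}\log\frac{3x}{8p_1}\Bigr)+O(x^3\xi)
\end{equation}
near $p^*$. The remainder has derivative $O(x^2\xi)$ in $x$ and $O(x^3\xi)$ in $p_1$ and $p_2$.

\emph{One step.} Put $y=\log(p_2/p_1)$ and $w=y\xi$, and consider the region
\[
 \mathcal R=\{0<y\le y_0,\ 1\le w\le2\}.
\]
There $e^{-2/y}\le x\le e^{-1/y}$ and $1/p_1-1/p_2=2\sinh(y)/(1-x)$. Differentiating \eqref{eq:expansion} gives, uniformly on $\mathcal R$ as $y\to0$,
\[
 \Omega_0=4\kappa x\bigl(w-\log3+o(1)\bigr),\quad
 \Omega_1=-(4\kappa+o(1))x^2\xi,\quad
 \Omega_2=(4\kappa+o(1))x^2\xi .
\]
Consequently $\log Z=O(x^2\xi)$. The update reads $y^+=y+\Omega_1-\Omega_2$ and $\xi^+=\xi+\Omega_0+\log Z$. Since $x^2\xi^2=o(xy)$, we obtain
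\[
 y-y^+=(8\kappa+o(1))x^2\xi,\qquad
 w^+-w=4\kappa xy\bigl(w-\log3+o(1)\bigr).
\]
As $1<\log3<2$, we can fix $y_0$ so small that on $\mathcal R$
\begin{equation}\label{eq:drift}
 e^{-4/y}\le y-y^+\le e^{-1/y}\le y/4,
\end{equation}
and also $w^+<1$ when $w=1$ and $w^+>2$ when $w=2$.

\emph{An orbit that stays in $\mathcal R$.} Start with $y=y_0$ and $w=w_0\in[1,2]$. By \eqref{eq:drift}, an orbit can leave $\mathcal R$ only into $\{w<1\}$ or $\{w>2\}$. Let $\mathcal A_-$ and $\mathcal A_+$ be the sets of $w_0$ whose first exit is of the respective kind. They are disjoint, with $1\in\mathcal A_-$ and $2\in\mathcal A_+$.

If $w_0\in\mathcal A_-$ exits at time $T$, then $w_t<2$ for all $t\le T$ and $w_T<1$. These strict inequalities persist for nearby initial values and force a first exit of the same kind. So $\mathcal A_-$ is open in $[1,2]$, and the same argument applies to $\mathcal A_+$. By connectedness, some $w_0$ belongs to neither set, and its orbit remains in $\mathcal R$.

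\emph{The rate.} Along this orbit, \eqref{eq:drift} and the mean value theorem show that $e^{4/y_t}$ increases by at least $4/y_0^2$ at each step. They also show that $e^{1/(2y_t)}$ increases by at most $y_t^{-2}e^{-1/(3y_t)}$, which is bounded. Hence $y_t=\Theta(1/\log t)$. Since $x_t\le e^{-1/y_t}$, the first assertion follows. The second follows from \eqref{eq:dyadic}, which holds for every channel.
\end{proof}

\section{Discussion}

The iteration of Salek and Hayashi converges without any positivity or commutativity assumption, and its length is bounded uniformly over all channels of a given size. For classical channels and fixed $n\ge3$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case length as $\Theta(m^{n-2})$. They also determine the worst-case time to an $\varepsilon$-small step as $\Theta(m^{n-2}/\varepsilon)$ for small $\varepsilon$. Theorems~\ref{thm:rates} and~\ref{thm:quantum} show that the asymptotic rates differ between classical and quantum outputs. The slow quantum trajectory starts from a specially chosen law, and we make no claim about typical initializations.

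Some quantitative questions remain. We do not know whether the quantum length is polynomial in $m$ for fixed $n$. For the full support $\cX\times\cX$, our bounds place the classical exponent between $|\cX|-2$ and $|\cX|^2-2$. Finally, \eqref{eq:kkt} controls the scores at vanishing coordinates only on average. We do not know whether the residual $F(p^{(t)})-\min_i\Omega_i[p^{(t)}]$, used as a stopping test in~\cite{SH}, tends to zero along every trajectory.

\end{document}
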